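# A SHORT CONVERGENCE PROOF FOR SERGEYEV'S FIRST-DERIVATIVE METHOD WITH STATIONARY GLOBAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

Sergeyev's diagonal algorithm minimizes over a hyperinterval a function whose first derivatives have a Lipschitz constant $L$. We give a short self-contained proof of its convergence theorem. The limit points of the trials are exactly the global minimizers if the parameters satisfy $r\xi>2L$ and the gradient vanishes at the global minimizers, as it does at interior ones. The gradient assumption is absent from the original statement but is used in the original proof. A convex quadratic example shows that the theorem is false without it.

## 1. INTRODUCTION

Let $f$ be differentiable on a hyperinterval $D\subset\mathbb R^N$. Consider the problem of finding

$$f^*=\min\{f(x):x\in D\},\qquad X^*=\{x\in D:f(x)=f^*\}. \tag{1.1}$$

The derivative of $f$ along every segment is assumed to be Lipschitzian with a constant $0<L<\infty$, that is,

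$$|\langle\nabla f(u)-\nabla f(v),u-v\rangle|\le L\|u-v\|^2,\qquad u,v\in D. \tag{1.2}$$

Write $T_u(x)=f(u)+\langle\nabla f(u),x-u\rangle$. Integrating (1.2) along a segment gives Taylor's inequality

$$|f(x)-T_u(x)|\le 0.5L\|x-u\|^2,\qquad u,x\in D. \tag{1.3}$$

The algorithm of Sergeyev [1] partitions $D$ into hyperintervals, assigns to each a number called its characteristic, and bisects the one with the least characteristic. Characteristics are computed on main diagonals from quadratic minorants of the kind used by Breiman and Cutler [2]. The theorem of [1] asserts that the limit points of the trials form the set $X^*$ whenever two parameters $r,\xi$ are large enough.

That statement needs a correction. Its proof expands $f$ at a point $x^*\in X^*$ with no linear term, and so assumes that $x^*$ is stationary: $\nabla f(x^*)=0$. This is automatic inside $D$ but not on its boundary, and the unrestricted statement is false (Sect. 7). We prove the theorem with this assumption made explicit. The hypothesis of [1] that $f$ has finitely many local extrema is not needed.

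The proof in [1] works at the point where two minorants cross. It keeps this point away from the ends of the diagonal by an estimate, [1, (2.7)], that rests on a lemma from another paper. It then bounds three terms separately and argues by contradiction, using a limit relation for the characteristics that is stated without details. For related diagonal methods, Kvasov, Pizzuti and Sergeyev [5] take part of the convergence argument from the general "divide the best" theory [4], and Sergeyev and Kvasov [6] take all of it from there.

We work at the centre of the hyperinterval instead. Concavity bounds the characteristic by the value of a minorant at the centre, wherever on the diagonal the crossing occurs. The imported lemma and the estimates built on it are then unnecessary, and one inequality gives both inclusions of the theorem.

Several ingredients are known. Comparing the chosen hyperinterval with one containing a minimizer is standard; see Pintér [3], the papers [1, 4, 5], and Munos [7]. Bounds like (4.2) appear in [5]. Inequality (6.1) is the "quasi-lower bound" of Dym and Kovalsky [8] and Dym [9]. Our contribution is the reduction of Sergeyev's characteristic to that bound, together with the counterexample.

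Sects. 2–5 recall the parts of the method and establish the facts we need about them. The theorem is proved in Sect. 6. Sect. 7 treats boundary minimizers, and Sect. 8 summarizes the results.

## 2. BOUNDS FOR THE CHARACTERISTICS

Let $B\subset D$ be a hyperinterval with lower vertex $a$, upper vertex $b$, centre $c$ and diagonal length $d=\|b-a\|$. Given $\mu>L$, define the concave functions

$$P_u(x)=T_u(x)-0.5\mu\|x-u\|^2,\qquad u\in\{a,b\}.$$

By (1.3), for $x\in B$,

$$f(x)-\mu\|x-u\|^2\le P_u(x)\le f(x)-0.5(\mu-L)\|x-u\|^2. \tag{2.1}$$

Hence the affine function $P_a-P_b$ is positive at $a$ and negative at $b$, so it vanishes at exactly one point $z$ of the diagonal. The characteristic of $B$ is

$$R(B)=\min\{f(a),\,f(b),\,P_a(z)\}. \tag{2.2}$$

**Lemma.** *If $\mu>L$, there is a point $w\in B$ such that*

$$f(w)-\mu d^2\le R(B)\le f(c)-(\mu-L)d^2/8. \tag{2.3}$$

**Proof.** For the left inequality, let $w$ be whichever of $a,b,z$ gives the minimum in (2.2), and use (2.1).

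For the right one, note that $c$ lies between $z$ and one of the ends $u\in\{a,b\}$. The concave function $P_u$ is at least $R(B)$ at both $u$ and $z$, hence also at $c$. Now apply (2.1) with $\|c-u\|=d/2$. ∎

**Remark 1.** Let $f'$ denote the derivative in the direction $b-a$, and put $\hat x=\|z-a\|$. Then

$$P_a(z)=f(a)+f'(a)\hat x-0.5\mu\hat x^2,\qquad \hat x=0.5d+\frac{f(a)-f(b)+0.5d\,[f'(a)+f'(b)]}{\mu d+f'(b)-f'(a)}.$$

These are formulae (2.5), (2.6) of [1], after restoring a term $f(a)$ and a minus sign missing from the copy available to us. We shall not use them.

## 3. PARTITIONING BY BISECTION

A hyperinterval is divided by halving its longest edge; in case of a tie, the edge with the smallest coordinate index is halved. Let $B_1=D,B_2,B_3,\dots$ be the hyperintervals divided in succession, and let $\delta_k$ be the diagonal length of $B_k$.

Along any chain of $N$ nested bisections, the length of the longest edge is at least halved. So only finitely many hyperintervals obtainable from $D$ have a diagonal longer than a given positive number. No hyperinterval is divided twice, and therefore, whatever the rule of choice,

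$$\delta_k\to0. \tag{3.1}$$

## 4. BOUNDS FOR THE LOCAL LIPSCHITZ ESTIMATES

For distinct $u,v\in D$, let $V(u,v)$ be the least number $m$ such that

$$|T_u(x)-T_v(x)|\le0.5m\left(\|x-u\|^2+\|x-v\|^2\right)$$

on the segment joining $u$ and $v$. By (1.3), $V(u,v)\le L$. The method computes $R(B)$ with

$$\mu=r\max\{\lambda,\gamma,\xi\}, \tag{4.1}$$

where $r>1$ and $\xi>0$ are its parameters. The local estimate $\lambda$ is the largest of several values $V(u,v)$. The global estimate $\gamma$ is one of the values $\lambda$ found so far, multiplied by the ratio of $d$ to the longest diagonal in the current partition. Thus $\lambda,\gamma\le L$, and every $\mu$ ever used satisfies

$$r\xi\le\mu\le K,\qquad K=r\max\{L,\xi\}. \tag{4.2}$$

Which pairs $u,v$ are taken, and when the estimates are refreshed, will not matter.

## 5. THE ALGORITHM

A *trial* is an evaluation of $f$ and $\nabla f$ at a point. The first iteration makes trials at the lower and upper vertices of $B_1=D$. For $k\ge1$, iteration $k+1$ is as follows.

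**Step 1.** Bisect $B_k$. Make trials at the lower and upper vertices of both halves, unless the results are already stored.

**Step 2.** Update the estimates (4.1) and the characteristics (2.2).

**Step 3.** Take as $B_{k+1}$ a hyperinterval of the current partition with the least characteristic.

In practice the search ends when the chosen diagonal is short enough. To study limit points we omit the stopping rule.

## 6. CONVERGENCE CONDITIONS

Let $X'$ be the set of limit points of the sequence of trial points.

**Theorem.** *Let $f$ satisfy (1.2), and let $r\xi>2L$. If $x^*\in X^*$ and $\nabla f(x^*)=0$, then*

$$x^*\in X'\subset X^*.$$

*In particular, suppose that $\nabla f$ vanishes on $X^*$, as it does when $X^*$ lies in the interior of $D$. Then $X'=X^*$ for all $r\ge r^*$, $\xi\ge\xi^*$, where $r^*>1$ and $\xi^*$ are any numbers with $r^*\xi^*>2L$.*

**Proof.** When $B_k$ is chosen, $k\ge2$, let $C_k$ be a hyperinterval of the partition that contains $x^*$. Denote its centre by $c_k$ and its diagonal length by $\rho_k$. Since $\|c_k-x^*\|\le\rho_k/2$ and $\nabla f(x^*)=0$, inequality (1.3) gives

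$$f(c_k)\le f^*+L\rho_k^2/8. \tag{6.1}$$

By the Lemma, (4.2), Step 3 and (6.1), some point $w_k\in B_k$ satisfies

$$f(w_k)-K\delta_k^2\le R(B_k)\le R(C_k)\le f^*-(r\xi-2L)\rho_k^2/8.$$

Therefore

$$\big[f(w_k)-f^*\big]+(r\xi-2L)\rho_k^2/8\le K\delta_k^2. \tag{6.2}$$

Both terms on the left are nonnegative, so by (3.1) both tend to zero.

The trials of iteration $k+1$ lie in $B_k$, within $\delta_k$ of $w_k$. Since $f(w_k)\to f^*$ and $f$ is continuous, $X'\subset X^*$.

The ends of the diagonal of $C_k$ are two distinct trial points within $\rho_k$ of $x^*$. Since $\rho_k\to0$, we have $x^*\in X'$. ∎

**Remark 2.** Written with the global constant $L$, the sufficient condition [1, (6.8)] is $r\xi\ge2L(r+1)^2/(r-1)^2$. The condition $r\xi>2L$ is less restrictive for every $r>1$.

## 7. MINIMIZERS ON THE BOUNDARY

We now show that stationarity cannot be omitted from the Theorem. The function

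$$f(x)=(x_1-1/3)^2+x_2,\qquad D=[0,1]^2, \tag{7.1}$$

satisfies (1.2) with $L=2$ and has three local extrema, so it meets all the stated hypotheses of [1]. Its only global minimizer is $x^*=(1/3,0)$.

**Proposition.** *For problem (7.1) and any parameters with $r\xi>2$, we have $x^*\notin X'$.*

**Proof.** Since $1/3$ is not a dyadic fraction, exactly one hyperinterval of each partition contains $x^*$. It suffices to show that from some iteration on this hyperinterval is not divided. All later trials then lie in the union of the others, a closed set that misses $x^*$.

Suppose the contrary. Then for every $h=4^{-n}$ the dyadic square $[1/3-h/3,\,1/3+2h/3]\times[0,h]$ occurs and is cut along $x_1=1/3+h/6$. Its left half $B$ contains $x^*$ and has

$$a=(1/3-h/3,\,0),\qquad b=(1/3+h/6,\,h).$$

Fix $h$ so small that $h>h^2/3+5Kh^2/8$. For every $\mu$ allowed by (4.2),

$$P_a(b)-P_a(a)=h-h^2/3-5\mu h^2/8>0.$$

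By concavity, $P_a\ge f(a)$ on the whole diagonal. Also $f(b)\ge P_a(b)>f(a)$. Hence $R(B)=f(a)=h^2/9$ for as long as $B$ remains in the partition.

The lower vertex of the right half is $v=(1/3+h/6,\,0)$. Bisection passes a lower vertex on to one of the halves, so from now on the partition always contains a hyperinterval with lower vertex $v$. Its characteristic is at most $f(v)=h^2/36<R(B)$. Thus $B$ is never chosen, a contradiction. ∎

**Remark 3.** Without stationarity the proof of the Theorem still gives an error bound. Let $f$ satisfy (1.2), let $r\xi>2L$, and put $G=\|\nabla f(x^*)\|$ for any $x^*\in X^*$. The right sides of (6.1) and (6.2) gain the term $G\rho_k/2$. Maximizing $G\rho/2-(r\xi-2L)\rho^2/8$ over $\rho$ and letting $k\to\infty$, we obtain

$$f(x')-f^*\le\frac{G^2}{2(r\xi-2L)},\qquad x'\in X'.$$

## 8. CONCLUSION

The convergence of Sergeyev's algorithm has been derived from Taylor's inequality and the concavity of a parabola. For $r\xi>2L$ we have shown that:

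(i) if one global minimizer is stationary, then all limit points of the trials are global minimizers;

(ii) every stationary global minimizer is a limit point, so $X'=X^*$ when all global minimizers are stationary;

(iii) a nonstationary global minimizer can fail to be a limit point, however large $r$ and $\xi$ are.
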